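\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\NN}{\mathtt{NN}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{One Convolutional Neuron Is Universal Exactly on\\ Groups Without Compact Invariant Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
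We determine how many filters a depth-2 group convolutional neural network (GCNN) needs in order to be universal. In the ridgelet theory of Sonoda, Ishikawa and Ikeda, the filters lie in an $m$-dimensional subspace $\X_m$ of a Hilbert space $\X$, and the group may move this subspace. We let the output layer be a group convolution, and ask for the least $m$ that gives universality on all of $\X$. For square-integrable signals on an infinite homogeneous space $G/H$ with $H$ compact, the answer is always $1$ or $\infty$. If $G$ has no compact conjugation-invariant neighborhood of the identity, then \emph{one neuron} is universal: the network has one hidden channel, a fixed generic filter, a fixed bias and a standard activation such as $\tanh$, and only its linear output layer varies. If $G$ has such a neighborhood, then every finite-dimensional filter space fails, for every width and activation, because its orbit satisfies a polynomial equation. Thus one filter suffices for the Euclidean motion groups in dimension $n\ge2$, while no finite number suffices for translations, translations with finitely many rotations, or infinite compact or discrete groups. For the Euclidean groups we also show that a generic Schwartz filter is universal, and that no finite bank of Gaussian, Hermite or Gabor filters is.
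\end{abstract}

\section{Introduction}

Group convolutional neural networks (GCNNs) \cite{CW} reuse each filter at every position of a symmetry group. Their universality is known for finite groups \cite{Rav}, for maps between function spaces \cite{Yar,KS}, and for abstract group representations \cite{SII}. These theorems draw on an unlimited supply of filters. The results on restricted filters concern finite groups. They show that shallow networks can lose universality \cite{Pac}, and that unbounded depth can restore it \cite{LSL}. (See \S\ref{sec:related}.)

In this study, we keep the depth at two and fix the filters once and for all. We show that one filter or infinitely many are needed, and that a classical property of the group decides between the two cases. We first describe the model and the idea behind the result.

\paragraph{The Filter Space $\X_m$.}
Let $T$ be an orthogonal representation of a group $G$ on a Hilbert space $\X$. Sonoda, Ishikawa and Ikeda \cite{SII} define the convolution of a filter $a$ with an input $x$ by $(a*x)(g)=\ip{x,T_ga}$, and study the networks
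\begin{equation}\label{eq:source}
f(x)(g)=\sum_i c_i\,\sigma\big((a_i*x)(g)-b_i\big),\qquad a_i\in\X_m .
\end{equation}
Here $\X_m\subset\X$ is an $m$-dimensional subspace, introduced so that the ridgelet transform has a Lebesgue measure to integrate against. At the identity, \eqref{eq:source} sees only the projection of $x$ to $\X_m$. But $\X_m$ need not be invariant, and the hidden layer contains the responses to its whole orbit $T_G\X_m$. An output layer that is itself a group convolution can read them:
\begin{equation}\label{eq:net}
f(x)(g)=\sum_i c_i\,\sigma\big((a_i*x)(gh_i)-b_i\big),\qquad a_i\in\X_m,\ h_i\in G .
\end{equation}
So we ask: \emph{how small can $m$ be, if the networks \eqref{eq:net} are to be universal on all of $\X$?}

Counting dimensions suggests that no finite $m$ will do. For images $x\in L^2(\RR^2)$ and the motion group $\mathrm{SE}(2)$, the orbit of a filter is a three-parameter family, and we want to approximate functions of infinitely many variables.

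\paragraph{Averaging over Small Rotations.}
Nevertheless $m=1$ works for $\mathrm{SE}(2)$. Take any filter $a_0$ and add, far away, a faint copy of a desired filter $y$. Rotate the sum through many tiny angles about the center of that copy. The copy hardly moves, while $a_0$ visits many disjoint regions. An input of finite energy cannot respond strongly in most of these regions. Hence the average of the outputs, taken \emph{after} the nonlinearity, is close to the output of the faint copy alone. A series of such copies stores a dense set of filters in a single one.

The argument uses group elements that are small when seen from one place and large when seen from another. Such elements exist precisely when $G$ has no compact conjugation-invariant neighborhood of the identity, that is, when $G$ is not an \emph{IN group}.

\paragraph{Challenges and Contributions.}
Theorem~\ref{thm:one} shows that one neuron is universal for every mixing representation of every non-IN group. It also converts each network \eqref{eq:source} into a one-filter network, with an error that is uniform over the whole group. Theorem~\ref{thm:no} is the converse. Its difficulty is that the filters are arbitrary $L^2$ functions, which may store patterns just as above, and that the group need be neither abelian nor amenable. We find a polynomial equation for the orbit by Cramer's rule when the group is nearly abelian, and by a random coloring when it has an infinite discrete quotient. Theorem~\ref{thm:euc} examines which filters work for the Euclidean groups.

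\section{Notation and Basic Terminologies}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. Groups are locally compact, Hausdorff and second countable, with identity $e$ and left Haar measure $\mu$. Hilbert spaces are separable. Spaces and functions are real unless stated otherwise, and every activation $\sigma:\RR\to\RR$ is continuous. For $y\in\X$ put $\ell_y(x)=\ip{x,y}$. For a function $F$ on $\X$ put $\|F\|_r=\sup_{\|x\|\le r}|F(x)|$. A property is \emph{generic} if it holds on a dense $G_\delta$ set.

\subsection{Group Representation}
A representation $T$ of $G$ on $\X$ is always orthogonal and strongly continuous. It is \emph{mixing} if $g\mapsto\ip{x,T_ga}$ vanishes at infinity for all $a,x\in\X$. The left regular representation $\lambda_gx=x(g^{-1}\cdot)$ on $L^2(G)$ is mixing. For a compact subgroup $H$, we regard $L^2(G/H)$ as the space of right $H$-invariant functions in $L^2(G)$. Left translation on the space $L^2(G/H;\RR^{n_{in}})$ of $n_{in}$-channel signals is therefore mixing too.

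\subsection{IN Groups}\label{sec:IN}
$G$ is an \emph{IN group} if some compact neighborhood $U$ of $e$ satisfies $gUg^{-1}=U$ for all $g\in G$. Abelian, compact and discrete groups are IN. IN groups are unimodular, and their quotients are IN. We use the following structure theorem of Iwasawa \cite{Iwa} and Grosser and Moskowitz \cite[\S2]{GM}:
\begin{quote}
\emph{An IN group has a compact normal subgroup such that the quotient contains an open normal subgroup isomorphic to $\RR^n\times C$, with $n\ge0$ and $C$ a compact group.}
\end{quote}

\subsection{Universality}
A map $f:\X\to\RR^G$ is \emph{equivariant} if $f(T_ux)(g)=f(x)(u^{-1}g)$. Then $f(x)(g)=f_e(T_g^{-1}x)$, where $f_e(x)=f(x)(e)$.

\paragraph{$cc$-Universality.}
A family of equivariant maps is \emph{$cc$-universal} if it approximates every equivariant $f$ with continuous $f_e$ uniformly on $K\times L$, for all compact $K\subset\X$ and $L\subset G$. Since $T_{L^{-1}}K$ is compact, it is enough to consider $L=\{e\}$.

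\paragraph{Uniform Universality.}
We call the family \emph{uniformly universal} if it approximates every map
\[
f(x)(g)=\Psi(PT_g^{-1}x),\qquad P\text{ an orthogonal projection of finite rank},\quad \Psi\in C(P\X),
\]
uniformly on $\{\|x\|\le r\}\times G$, for every $r>0$. These are targets of the form treated in \cite{SII}, now for all $P$ at once. Since balls are invariant, it is again enough to consider $g=e$. The functions $\Psi\circ P$ form a unital algebra that separates points. So uniform universality implies $cc$-universality, by the Stone--Weierstrass theorem.

\section{Filters in an Abstract Hilbert Space}
We define the networks, and the two properties of filters that govern their universality.

\subsection{Networks with Fixed Filters}
\begin{dfn}
For a finite-dimensional subspace $\X_m\subset\X$, let $\NN_\sigma(\X_m)$ be the set of all finite sums \eqref{eq:net}. For fixed $a\in\X$ and $b\in\RR$, let $\NN_\sigma(a,b)$ be the set of \emph{one-neuron networks}
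\[
f(x)(g)=\sum_{i=1}^N c_i\,\sigma\big((a*x)(gh_i)-b\big),\qquad N\ge1,\ c_i\in\RR,\ h_i\in G .
\]
\end{dfn}
As in \cite{SII}, a neuron is one hidden channel $\sigma(a*x-b)\in C(G)$. In $\NN_\sigma(a,b)$ only the output kernel $\sum_ic_i\delta_{h_i}$ varies. The larger class $\NN_\sigma(\RR a)$ still has one filter, but allows several gains and biases.

\subsection{Liouville Filters}
We measure how well the orbit of $a$ imitates $y$ on average by
\[
d(a,y):=\inf_{N\ge1,\ h_1,\dots,h_N\in G}\ \sup_{\|x\|\le1}\ \frac1N\sum_{i=1}^N\big|\ip{x,T_{h_i}a-y}\big| .
\]
This function is $1$-Lipschitz in each variable, and $d(ta,ty)=|t|\,d(a,y)$.

\begin{dfn}
A filter $a$ is \emph{Liouville} if there is a dense set of $y\in\X$ with the following property: for every $k\ge1$ there is $\delta\in(0,1/k)$ such that $d(a,\delta y)<\delta^k$.
\end{dfn}

\subsection{Polynomial Obstructions}
\begin{dfn}
An \emph{obstruction} for $\X_m$ is a function $p:\X\to\RR$, not identically zero, that is a polynomial in finitely many continuous linear functionals and satisfies $p(T_ga)=0$ for all $g\in G$ and $a\in\X_m$.
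\end{dfn}
In finite dimensions, this is the classical obstruction to the density of ridge functions \cite{VK,LP}.

\section{Main Results}

\subsection{Universality of One Neuron}

\begin{thm}[Main Theorem 1/2]\label{thm:one}
Assume (A1) that $G$ is not an IN group, and (A2) that $T$ is mixing. Then a generic $a\in\X$ is Liouville. Every Liouville filter $a$ has the following properties.
\begin{enumerate}
\item[(i)] $\NN_\sigma(a,b)$ is uniformly universal, provided (A3) that $\sigma$ is smooth near $-b$ and $\sigma^{(k)}(-b)\ne0$ for all $k\ge0$.
\item[(ii)] $\NN_\sigma(\RR a)$ is uniformly universal for every non-polynomial $\sigma$.
\item[(iii)] Let $\sigma$ be Lipschitz, let $f$ be a network \eqref{eq:source} with arbitrary filters in $\X$, and let $\eps>0$. There is $\tilde f\in\NN_\sigma(\RR a)$, with the same set of biases and the same $\sum_i|c_i|$, such that
\[
|f(x)(g)-\tilde f(x)(g)|\le\eps\|x\|\qquad\text{for all }x\in\X,\ g\in G .
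\]
\end{enumerate}
\end{thm}
See Appendix~\ref{app:one} for the proof. If $\sigma$ is real analytic and not a polynomial, as are $\tanh$, softplus and GELU, then (A3) holds for all but countably many $b$. Parts (ii) and (iii) cover ReLU. Part (iii) applies in particular to the discretized ridgelet transforms of \cite{SII}.

\subsection{Non-Universality of Finite Filter Banks}

\begin{thm}[Main Theorem 2/2]\label{thm:no}
Let $G$ be an IN group, let $H$ be a compact subgroup with $G/H$ infinite, and let $\X=L^2(G/H;\RR^{n_{in}})$. Then every finite-dimensional subspace $\X_m=\operatorname{span}\{a_1,\dots,a_m\}$ has an obstruction. Consequently, there is a finite-dimensional ball $K\subset\X$ such that the functions
\begin{equation}\label{eq:bank}
x\mapsto\Psi\big((a_1*x)(h),\dots,(a_m*x)(h)\big),\qquad \Psi\in C(\RR^m),\ h\in G,
\end{equation}
do not span a dense subspace of $C(K)$. In particular, $\NN_\sigma(\X_m)$ is not $cc$-universal for any $\sigma$.
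\end{thm}
See Appendix~\ref{app:no} for the proof. By \eqref{eq:bank}, it does not help to replace $\sigma$ by a pointwise network of any depth. The two theorems together answer our question.

\begin{cor}\label{cor}
Let $H\le G$ be compact with $G/H$ infinite, let $\X=L^2(G/H;\RR^{n_{in}})$, and let $\sigma$ be non-polynomial. Then, with $\inf\emptyset=\infty$,
\[
\inf\{m:\ \NN_\sigma(\X_m)\text{ is $cc$-universal for some }\X_m\}
=\begin{cases}1&\text{if $G$ is not IN,}\\ \infty&\text{if $G$ is IN.}\end{cases}
\]
Under (A3), some $\NN_\sigma(a,b)$ is $cc$-universal if and only if $G$ is not IN.
\end{cor}

\subsection{Regularity of Universal Filters}
The filters sketched in the introduction decay slowly. The next result shows that slow decay is not needed when gains and biases may vary, although the usual closed-form filters all fail.

\begin{thm}\label{thm:euc}
Let $n\ge2$, let $G$ be $\mathrm{SE}(n)$ or $\mathrm{E}(n)$, and let $\X=L^2(\RR^n)$.
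\begin{enumerate}
\item[(i)] For a generic $a$ in the Schwartz space $\Sch(\RR^n)$, the class $\NN_\sigma(\RR a)$ is uniformly universal for every non-polynomial $\sigma$.
\item[(ii)] A finite-dimensional $\X_m\subset\X$ has an obstruction if its elements have compact support, or if they lie in the complex span of the functions $qe^{Q}$ with $q,Q$ complex polynomials. In either case, $\NN_\sigma(\X_m)$ is not $cc$-universal for any $\sigma$.
\end{enumerate}
\end{thm}
See Appendix~\ref{app:euc} for the proof.

\section{Examples}
We apply the dichotomy to standard architectures and write down one universal neuron. Below, $R_\theta$ is the rotation of $\RR^n$ in the first two coordinates, $\tau_v$ is the translation by $v$, and $e_1$ is the first basis vector.

\subsection{Continuous and Discretized Rotations}
\begin{ex}
Let $G=\RR^n\rtimes H$ with $H\le\mathrm{O}(n)$ closed, acting on $L^2(\RR^n)=L^2(G/H)$. If $H$ is finite, a ball of translations is a compact invariant neighborhood. If $H$ is infinite, every neighborhood of $e$ contains some $U\in H\setminus\{I\}$, whose conjugates $\tau_{v-Uv}U$ form an unbounded set. So one neuron suffices exactly when $H$ is infinite. In the plane, one neuron suffices with all rotations, whereas no finite filter bank suffices with $q$ rotations, however large $q$ is.
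\end{ex}

\begin{ex}[An explicit filter for $\mathrm{SE}(n)$, $n\ge2$]\label{ex:explicit}
Let $(y_j)_{j\ge1}$ list each element of a countable $L^2$-dense subset of $C_c^\infty(\RR^n)$ infinitely often. By inserting zeros, arrange that $y_j$ is supported in $\{|t|\le j\}$, that $\|y_j\|\le j$, and that $\|T_{R_\theta}y_j-y_j\|\le j|\theta|$. Then
\[
a(t)=\sum_{j\ge1}2^{-j!}\,y_j\big(t-2^{5(j+1)!}e_1\big)
\]
is Liouville. To check this, fix a large $j$, and put $\delta=2^{-j!}$, $M=\delta^{-(j+1)}$ and $h_i=R_{i/M^3}\,\tau_{-M^5e_1}$ for $i\in[M^2]$. Each $T_{h_i}$ brings the $j$-th term within $j/M$ of $\delta y_j$. The later terms have total norm $O(j/M)$. The sum of the earlier terms has norm $O(1)$ and is supported in $\{|t|\le\delta^{-5}+j\}$. The images of this ball have centers at least $M^2/2$ apart, so they are disjoint. By Bessel's inequality, the earlier terms contribute $O(1/M)$ to the average. Hence $d(a,\delta y_j)=O(j\delta^{j+1})$, which is less than $\delta^j$ for large $j$.
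\end{ex}

\subsection{Scale Equivariance}
\begin{ex}
The wavelet groups $\RR\rtimes\RR_{>0}$ and $\RR\rtimes2^{\ZZ}$ act on $L^2(\RR)$ by $a\mapsto s^{-1/2}a((\cdot-v)/s)$. These representations are mixing. The groups are not unimodular, and so are not IN. Theorem~\ref{thm:one} gives a universal neuron. With translations alone, Theorem~\ref{thm:no} rules out every finite filter bank.
\end{ex}

\subsection{Lattices, Spheres and Trees}
\begin{ex}
Theorem~\ref{thm:no} applies to ordinary CNNs on $\ell^2(\ZZ^n)$, periodic CNNs on the circle, and spherical CNNs. It also applies to the free group on two generators, acting on square-summable signals on its Cayley tree. On the same signals, the full automorphism group of the tree has a universal neuron. Indeed, the pointwise stabilizer of any finite set moves distant vertices arbitrarily far, so the union of its conjugates is not relatively compact.
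\end{ex}

\section{Discussion}

\subsection{Related Works}\label{sec:related}

\paragraph{Unrestricted Filters.}
The convolution and the non-invariant space $\X_m$ come from \cite{SII}. Sonoda et al.\ \cite{SGXII} have since extended the ridgelet transform to infinite-dimensional Hilbert spaces, using a direction measure of full support. There, as in \cite{Rav,Yar,KS}, the hidden weights are not confined to finitely many fixed filters. Theorem~\ref{thm:one} obtains universality from the orbit of one vector. We know of no earlier result of this kind at depth two.

\paragraph{Restricted Filters.}
Vostrecov and Kreines \cite{VK} and Lin and Pinkus \cite{LP} characterized the density of ridge functions on $\RR^n$ by the absence of polynomial obstructions. Pacini et al.\ \cite{Pac} used such obstructions to describe the closures of shallow invariant networks for finite groups. The new content of Theorem~\ref{thm:no} is that an obstruction exists for every filter bank on every IN group. Lin, Shen and Li \cite{LSL} showed that fully convolutional ReLU networks on finite grids are universal with two channels and unbounded depth, but not with one channel. Petersen and Sepliarskaia \cite{PS} showed that pooled one-filter networks on infinite compact groups can have arbitrarily large VC dimension. By Theorem~\ref{thm:no}, such capacity does not lead to universality. Guliyev and Ismailov \cite{GI} obtained a one-neuron theorem on an interval by designing the activation function, whereas our activations are standard.

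\paragraph{Linear Dynamics and Harmonic Analysis.}
Storing faint distant copies of a dense sequence in one vector is a familiar device in the theory of supercyclic operators. The closest result there is Shkarin's \cite{Shk}: the bilateral shift on $\ell^p(\ZZ)$ has a weakly dense projective orbit if and only if $p>2$. Our use of conjugation is in the spirit of Mautner's lemma \cite{Mau}, and Step~1 of Appendix~\ref{app:one} ends with Mosak's way of recognizing IN groups by central functions \cite{Mos}. Extracting monomials from a smooth activation follows Leshno et al.\ \cite{LLPS}. The trace identity in Appendix~\ref{app:no} is a form of the Murray--von Neumann trace \cite{MvN}, or of the mass-transport principle \cite{BLPS}. Taylor \cite{Tay} showed that the von Neumann algebra of $G$ has a nonzero finite part exactly when $G$ is IN. This suggested the dividing line, although the proofs do not use it.

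\subsection{Review of Assumptions}

\paragraph{Representation $T$.}
Theorem~\ref{thm:one} holds for all mixing representations. Theorem~\ref{thm:no} is proved for signals on $G/H$. We do not classify the other representations of IN groups.

\paragraph{Activation $\sigma$.}
Some condition such as (A3) is needed for one neuron. A one-neuron ReLU network is affine on an initial segment of each ray from the origin, and the segment does not depend on the output kernel.

\paragraph{Order of Quantifiers.}
Our filters are fixed before the compact set $K$, and this matters. Suppose instead that $K$ is fixed first, $G$ is noncompact and $T$ is mixing. Take the supremum over $x\in K$ in the definition of $d$. Then $d(a_0+T_hz,z)\le\sup_{x\in K}|\ip{x,T_h^{-1}a_0}|\to0$ as $h\to\infty$. Steps~2 and~3 of Appendix~\ref{app:one} now give a neuron whose networks are dense in that one space $C(K)$, even if $G$ is IN. So for noncompact $G$, the ball in Theorem~\ref{thm:no} must depend on the filters.

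\paragraph{Network Architecture.}
We bound the number of filters and channels, and leave the output kernel unrestricted. In our constructions it has very many taps, and we claim no efficient rate. The trade-off between filters and taps remains open.

\appendix
\section{Proofs}

\paragraph{Additional Notation.}
We identify an equivariant map $f$ with $f_e$. Thus $\NN_\sigma(a,b)$ is the span of the functions $\sigma(\ell_{T_ha}-b)$, $h\in G$. The following lemma collects three standard reductions.

\begin{lem}\label{lem}
\begin{enumerate}
\item[(a)] A linear space of functions on $\X$ is uniformly universal if, for every $r$, its $\|\cdot\|_r$-closure contains $\ell_y^k$ for all $k\ge0$ and all $y$ in a dense set.
\item[(b)] If $\sigma$ is not a polynomial, the $\|\cdot\|_r$-closure of $\NN_\sigma(\RR a)$ contains $\psi(\ell_{T_ha})$ for all $\psi\in C(\RR)$ and $h\in G$.
\item[(c)] If $\X_m$ has an obstruction, the functions \eqref{eq:bank} fail to span a dense subspace of $C(K)$ for some finite-dimensional ball $K$.
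\end{enumerate}
\end{lem}

\begin{proof}
(a) By continuity, the closure contains $\ell_y^k$ for all $y$. By polarization, it contains all products $\ell_{y_1}\cdots\ell_{y_k}$. Apply the Weierstrass theorem on a ball of $P\X$.

(b) For continuous non-polynomial $\sigma$, the functions $s\mapsto\sigma(ts-b)$ with $t,b\in\RR$ span a dense subspace of $C(I)$ for each compact interval $I$ \cite{LLPS}. Take $I=[-r\|a\|,r\|a\|]$.

(c) The obstruction $p$ factors through the orthogonal projection onto a finite-dimensional subspace $E$. Let $p(\partial)$ be the corresponding constant-coefficient operator on $E$. Then $p(\partial)e^{\ell_z}=p(z)e^{\ell_z}$ on $E$, for all $z\in\X$. Each function \eqref{eq:bank} is a locally uniform limit on $E$ of linear combinations of $e^{\ell_z}$ with $z\in T_h\X_m$. Let $K$ be the closed unit ball of $E$. Every $F$ in the closed span of \eqref{eq:bank} in $C(K)$ therefore satisfies $p(\partial)F=0$ in the interior of $K$, as a distribution. The function $e^{\ell_z}$ with $p(z)\ne0$ does not.
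\end{proof}

\subsection{Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
\textbf{Step 1 (Spreading a neighborhood).}
We claim that for every neighborhood $U$ of $e$, compact set $C\subset G$ and $N\ge1$, there are $h\in G$ and $u_1,\dots,u_N\in U$ with
\begin{equation}\label{eq:spread}
hu_i^{-1}u_jh^{-1}\notin C\qquad(i\ne j).
\end{equation}
We may assume that $U$ is compact and that $e\in C=C^{-1}$. Suppose the claim fails. For each $h$, take a maximal family of points $g_i\in hUh^{-1}$ with $g_i^{-1}g_j\notin C$ for $i\ne j$. It has fewer than $N$ members, and the sets $g_iC$ cover $hUh^{-1}$. Thus $\mu(hUh^{-1})\le N\mu(C)$ for all $h$. The modular function is then bounded, so $G$ is unimodular.

Some $g_iC$ meets $hUh^{-1}$ in measure at least $\mu(U)/N$. Translating by $g_i^{-1}$ gives
\[
\mu\big(hU^{-1}Uh^{-1}\cap C\big)\ge\mu(U)/N\qquad\text{for all }h\in G .
\]
Let $\zeta$ be the element of least norm in the closed convex hull of $\{1_{hU^{-1}Uh^{-1}}:h\in G\}$ in $L^2(G)$. Conjugation acts isometrically and preserves this hull, so it fixes $\zeta$. Also $\zeta\neq0$, because $\ip{\zeta,1_C}\ge\mu(U)/N$. The function $\varphi(g)=\ip{\lambda_g\zeta,\zeta}$ is continuous, conjugation-invariant, and vanishes at infinity. Hence $\{\varphi\ge\varphi(e)/2\}$ is a compact invariant neighborhood of $e$. This contradicts (A1).

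\medskip\noindent
\textbf{Step 2 (Genericity).}
We first show that
\begin{equation}\label{eq:hide}
\inf_{h\in G}d(a_0+T_hz,\,z)=0\qquad\text{for all }a_0,z\in\X .
\end{equation}
Given $\eps>0$, choose $U$ with $\|T_uz-z\|\le\eps$ for $u\in U$. By (A2), choose a compact $C$ outside which $|\ip{T_ga_0,a_0}|\le\eps^2$. Choose $N\ge\|a_0\|^2/\eps^2$, and take $h,u_i$ as in \eqref{eq:spread}. With $h_i=u_ih^{-1}$ and $v_i=T_{h_i}a_0$, we have
\[
T_{h_i}(a_0+T_hz)-z=v_i+(T_{u_i}z-z),\qquad
|\ip{v_i,v_j}|=|\ip{a_0,T_{hu_i^{-1}u_jh^{-1}}a_0}|\le\eps^2\quad(i\ne j).
\]
For $\|x\|\le1$,
\[
\frac1N\sum_i|\ip{x,v_i}|\le\max_{\pm}\Big\|\frac1N\sum_i\pm v_i\Big\|\le\Big(\frac{\|a_0\|^2}N+\eps^2\Big)^{1/2}\le2\eps .
\]
Thus $d(a_0+T_hz,z)\le3\eps$, which proves \eqref{eq:hide}.

For $y\in\X$ and $k\ge1$, the set
\[
O_{y,k}=\{a\in\X:\ d(a,\delta y)<\delta^k\text{ for some }\delta\in(0,1/k)\}
\]
is open. It is dense, because by \eqref{eq:hide} it contains a point $a_0+\delta T_hy$ for every $a_0$ and every $\delta\in(0,1/k)$. Intersect these sets over all $k$ and a countable dense set of $y$. By Baire's theorem, the result is a dense $G_\delta$ set of Liouville filters.

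\medskip\noindent
\textbf{Step 3 (One neuron).}
Let $a$ be Liouville, and let $y$ lie in the dense set of the definition. There are $\delta_j\to0$ with $d(a,\delta_jy)<\delta_j^j$. Put $\psi(s)=\sigma(s-b)$. Fix $r$, and let $\W$ be the $\|\cdot\|_r$-closure of $\NN_\sigma(a,b)$.

Choose $\eta>0$ so that $\psi$ is smooth near $[-2\eta,2\eta]$. There is a constant $c$ with
\[
|\psi(s)-\psi(t)|\le c|s-t|\qquad\text{for }|s|\le r\|a\|,\ |t|\le\eta .
\]
This follows from the mean value theorem when $|s|\le2\eta$, and from the local boundedness of $\psi$ otherwise. Comparing $\psi(\delta\ell_y)$ with the networks $N^{-1}\sum_i\psi(\ell_{T_{h_i}a})$, we obtain, for small $\delta>0$,
\[
\dist\big(\psi(\delta\ell_y),\W\big)\le cr\,d(a,\delta y).
\]
We prove $\ell_y^k\in\W$ by induction on $k\ge0$. If all lower powers lie in $\W$, Taylor's formula gives
\[
\frac{|\psi^{(k)}(0)|}{k!}\,\delta^k\dist(\ell_y^k,\W)\le cr\,d(a,\delta y)+O(\delta^{k+1}).
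\]
Divide by $\delta^k$ and let $\delta=\delta_j\to0$. By (A3), $\ell_y^k\in\W$. Lemma~\ref{lem}(a) now gives (i).

\medskip\noindent
\textbf{Step 4 (One filter).}
By Lemma~\ref{lem}(b), the closure of $\NN_\sigma(\RR a)$ contains $\NN_{\exp}(a,0)$. So (ii) follows from (i).

For (iii), note that $\inf_{t>0}d(ta,y)=0$ for a dense set of $y$, by homogeneity. By the Lipschitz property of $d$, this holds for all $y$. Given $\eta>0$ and a term $c\,\sigma(\ell_y-b)$ of $f$, choose $t$ and $h_1,\dots,h_N$ that witness $d(ta,y)<\eta$. Replace the term by
\[
\frac cN\sum_{i=1}^N\sigma(t\,\ell_{T_{h_i}a}-b).
\]
The error at $x$ is at most $|c|\operatorname{Lip}(\sigma)\,\eta\|x\|$. Do this for each term, with $\eta$ small. Replacing $x$ by $T_g^{-1}x$ gives the same bound at every $g$.
\end{proof}

\subsection{Theorem~\ref{thm:no}}\label{app:no}

\begin{proof}
By Lemma~\ref{lem}(c), it suffices to construct an obstruction.

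\medskip\noindent
\textbf{Step 1 (Compact groups).}
Suppose that $G$ is compact. Since $\X$ is infinite-dimensional, the Peter--Weyl theorem gives infinitely many mutually orthogonal, nonzero, finite-dimensional invariant subspaces. Let $P_j$ be their projections. The quadratic forms $\|P_jz\|^2$ are invariant and linearly independent. Their restrictions to $\X_m$ lie in a finite-dimensional space. Hence some nonzero finite combination vanishes on $\X_m$, and so on $T_G\X_m$.

\medskip\noindent
\textbf{Step 2 (Reduction for noncompact groups).}
Now let $G$ be noncompact. In the structure theorem of \S\ref{sec:IN}, $C$ is the largest compact subgroup of $\RR^n\times C$, so it is normal and can also be factored out. Thus $G$ has a compact normal subgroup $K_0$ such that $G/K_0$ has an open normal subgroup isomorphic to $\RR^n$.

If $J:\X\to\X'$ is a bounded linear equivariant surjection and $p$ is an obstruction for $J\X_m$, then $p\circ J$ is one for $\X_m$. Apply this to the map that takes the first channel and averages it over $K_0$. Its range is $L^2(G/K_0H)$. Replacing $G$ by $G/K_0$ and $H$ by its image, we may assume that
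\[
\X=L^2(G/H),\qquad G\text{ is noncompact and IN},\qquad A\cong\RR^n\text{ is open and normal in }G .
\]
The compact group $H\cap A$ is trivial and open in $H$, so $H$ is finite. Conjugation by $G$ preserves a compact neighborhood of $0$ in $A$. It therefore acts through a relatively compact subgroup of $GL_n(\RR)$, and we may choose coordinates in which it is orthogonal. Normalize $\mu$ to be Lebesgue measure on $A$ (unit mass if $n=0$). Put $D=G/A$, a countable group.

\medskip\noindent
\textbf{Step 3 (Finite $D$: Cramer's rule).}
Suppose that $D$ is finite. Then $n\ge1$. The set $T_G\X_m$ lies in the $A$-orbit of a finite-dimensional space, namely the sum of $T_g\X_m$ over coset representatives $g$. Restriction to $A$ maps $\X$ onto $L^2(A)$, because $H\cap A$ is trivial, and it is $A$-equivariant. So we may assume $G=\RR^n$ and $\X=L^2(\RR^n)$.

Put $s_r=re_1$ for $r\in[m^2+1]$. Choose $Q\subset[0,1)^n$ of positive measure on which all the Fourier transforms $\widehat{a_i}(\cdot\pm s_r)$ are bounded. Let $\mathcal R\subset L^\infty(Q\times Q;\CC)$ be the commutative ring of finite sums of products $\alpha(\xi)\beta(\eta)$ of bounded functions. Consider the system
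\begin{equation}\label{eq:cramer}
\sum_{r=1}^{m^2+1}c_r(\xi,\eta)\,\widehat{a_i}(\xi+s_r)\,\widehat{a_j}(\eta-s_r)=0,\qquad i,j\in[m],
\end{equation}
of $m^2$ equations in $m^2+1$ unknowns $c_r\in\mathcal R$. It has a nonzero solution. This is clear if its matrix is zero. Otherwise take a largest square submatrix with nonzero determinant, adjoin one more column, and use the signed maximal minors of the result, with all other $c_r$ equal to zero. Each left side of \eqref{eq:cramer} is then, up to sign, a larger minor or a determinant with a repeated row.

Define
\[
p(z)=\sum_r\iint_{Q\times Q}c_r(\xi,\eta)\,\widehat z(\xi+s_r)\,\widehat z(\eta-s_r)\,\dd\xi\,\dd\eta .
\]
Since $c_r\in\mathcal R$, this is a complex quadratic polynomial in finitely many continuous linear functionals. Translating $z$ by $t$ multiplies the $r$-th integrand by $e^{-\ii t\cdot(\xi+\eta)}$, which does not depend on $r$. So \eqref{eq:cramer} shows that $p$ vanishes on $T_G\X_m$.

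The sets $Q\pm s_r$ are pairwise disjoint, so a complex $\widehat z$ can be prescribed independently on them. As some $c_r$ is nonzero, there are real $x,y$ with $p(x+\ii y)\ne0$. Then the polynomial $t\mapsto p(x+ty)$ is nonzero at some real $t$. Hence the real or imaginary part of $p$ is an obstruction.

\medskip\noindent
\textbf{Step 4 (Infinite $D$: a trace identity).}
Suppose that $D$ is infinite, and put $k=m|H|+1$. Color the cosets of $A$ independently and uniformly with $k$ colors. The group $G$ acts on colorings $\omega\in[k]^D$ by left translation, and $A$ acts trivially. This is a Bernoulli shift of an infinite group, so it is ergodic.

Call a uniformly bounded, strongly measurable family $(B_\omega)$ of operators on $L^2(G)$ \emph{covariant} if $\lambda_gB_\omega\lambda_g^{-1}=B_{g\omega}$ for all $g$ and $\omega$. Let $\phi\in L^2(A)\subset L^2(G)$ be the real radial function whose Fourier transform is the indicator of the unit ball. (If $n=0$, take $\phi=1_{\{e\}}$.) We claim that every covariant family satisfies
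\begin{equation}\label{eq:trace}
\EE\|B_\omega\phi\|^2=\EE\|B_\omega^*\phi\|^2 .
\end{equation}
Put $(\Pi z)(g)=\ip{z,\lambda_g\phi}=\int_Az(gt)\phi(t)\,\dd t$. This is the ideal low-pass filter on each coset of $A$, so $\Pi$ is an orthogonal projection with $\Pi\phi=\phi$. Since $\phi$ is even and conjugation-invariant, we also have $(\Pi z)(g)=\int_Az(t^{-1}g)\phi(t)\,\dd t$. Thus $\Pi$ is the spectral projection of $\lambda|_A$ for the unit ball. The operator $B_\omega$ commutes with $\lambda|_A$, and hence with $\Pi$. Therefore
\[
\|B_\omega\phi\|^2=\|\Pi B_\omega\phi\|^2=\int_G\ip{B_\omega\phi,\lambda_g\phi}^2\,\dd\mu(g),
\]
and likewise for $B_\omega^*$. By covariance, $\ip{B_\omega\phi,\lambda_g\phi}=\ip{B^*_{g^{-1}\omega}\phi,\lambda_{g^{-1}}\phi}$. Take expectations, use the invariance of the law of $\omega$, and substitute $g\mapsto g^{-1}$, which preserves $\mu$ by unimodularity. This proves \eqref{eq:trace}.

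\medskip\noindent
\textbf{Step 5 (Infinite $D$: the span of one color).}
Fix a color $j$, and let $S_\omega\subset G$ be the union of the cosets of that color. Let $P_\omega$ project $L^2(G)$ onto the closed span of $\{\lambda_ga_i:g\in S_\omega,\ i\in[m]\}$. We claim that, for arbitrary $a_1,\dots,a_m\in L^2(G)$,
\begin{equation}\label{eq:dim}
\EE\|P_\omega\phi\|^2\le\frac mk\|\phi\|^2 .
\end{equation}
First let $a_i\in C_c(G)$. By Young's inequality, the operator
\[
B_\omega:L^2(G)^m\to L^2(G),\qquad B_\omega(z_1,\dots,z_m)=\sum_i\int_{S_\omega}z_i(g)\,\lambda_ga_i\,\dd\mu(g)
\]
is bounded. Since $S_\omega$ is open and matrix coefficients are continuous, $\ker B_\omega^*=\ker P_\omega$. Let $W_\omega=(W_{\omega,1},\dots,W_{\omega,m})$ be the partial isometry in the polar decomposition of $B_\omega$. It is the strong limit of $B_\omega(B_\omega^*B_\omega+\eps)^{-1/2}$ as $\eps\downarrow0$. Multiplication by $1_{S_\omega}$ is strongly continuous in $\omega$, and $S_{g\omega}=gS_\omega$. So each $W_{\omega,i}$ is a covariant family.

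We have $P_\omega=\sum_iW_{\omega,i}W_{\omega,i}^*$. Since $\ker W_\omega=\ker B_\omega$, we also have $W_{\omega,i}\phi=0$ unless $A$ has color $j$, an event of probability $1/k$. By \eqref{eq:trace},
\[
\EE\|P_\omega\phi\|^2=\sum_i\EE\|W_{\omega,i}^*\phi\|^2=\sum_i\EE\|W_{\omega,i}\phi\|^2\le\frac mk\|\phi\|^2 .
\]
For general $a_i$, write $\|P_\omega z\|^2=\sup_v\big(2\ip{z,v}-\|v\|^2\big)$, where $v$ ranges over the finite linear combinations of $\lambda_ga_i$ with $g\in S_\omega$. This shows that $\|P_\omega z\|^2$ is lower semicontinuous in $(\omega,a_1,\dots,a_m)$. Approximating $a_i$ from $C_c(G)$ and applying Fatou's lemma gives \eqref{eq:dim}.

\medskip\noindent
\textbf{Step 6 (Infinite $D$: the obstruction).}
Let $a_1,\dots,a_m$ span $\X_m$, so that the range of $P_\omega$ lies in $\X$. The event that it equals $\X$ is invariant. It is measurable, being given by $\|P_\omega z\|=\|z\|$ for a countable dense set of $z\in\X$. On this event $P_\omega\phi=|H|^{-1}\sum_{h\in H}\phi(\cdot\,h)$. The summands have disjoint supports, so $\|P_\omega\phi\|^2=\|\phi\|^2/|H|$. By \eqref{eq:dim}, the event has probability at most $m|H|/k<1$. By ergodicity, it has probability zero.

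This holds for each of the $k$ colors. Hence there are a coloring and nonzero vectors $x_1,\dots,x_k\in\X$ such that $x_j\perp T_g\X_m$ whenever $gA$ has color $j$. Every coset has a color, so $p=\ell_{x_1}\cdots\ell_{x_k}$ is an obstruction.
\end{proof}

\subsection{Theorem~\ref{thm:euc}}\label{app:euc}

\begin{proof}
For $k\ge1$, let $\W_k(a)$ be the span of $\{\ell_{T_ga}^k:g\in G\}$. For $y\in C_c^\infty(\RR^n)$ and $\eps>0$, the set
\[
O=\{a\in\Sch(\RR^n):\ \|\ell_y^k-F\|_1<\eps\text{ for some }F\in\W_k(a)\}
\]
is open. Steps~1 and~2 show that it is dense. Part (i) then follows from Baire's theorem, the homogeneity of $\ell_y^k$, and Lemma~\ref{lem}(a),(b).

\medskip\noindent
\textbf{Step 1 (Removing the original filter exactly).}
By Fej\'er summation, the functions $a_0$ for which $\theta\mapsto T_{R_\theta}a_0$ is a trigonometric polynomial are dense in $\Sch(\RR^n)$. Fix one, of degree less than an integer $M\ge1$. Put $J=2kM+1$ and $\theta_j=2\pi j/J$. For a radius $\rho$ to be chosen and $\delta>0$, define
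\[
w=\sum_{j=0}^{J-1}e^{-\ii M\theta_j}\,T_{R_{\theta_j}\tau_{\rho e_1}}y,\qquad a=a_0+\delta(w+\overline w),
\]
and write $\ell_w(x)=\int xw$. Since $T_{R_{\theta_l}}w=e^{\ii M\theta_l}w$, the number $\ip{x,T_{R_{\theta_l}}a}$ is the value at $\theta_l$ of
\[
\theta\mapsto\ip{x,T_{R_\theta}a_0}+\delta e^{\ii M\theta}\ell_w(x)+\delta e^{-\ii M\theta}\overline{\ell_w(x)} .
\]
The $k$-th power of this trigonometric polynomial has degree at most $kM$, and its coefficient of $e^{\ii kM\theta}$ is $\delta^k\ell_w(x)^k$. As $J>2kM$,
\[
\frac1J\sum_{l=0}^{J-1}e^{-\ii kM\theta_l}\ip{x,T_{R_{\theta_l}}a}^k=\delta^k\ell_w(x)^k .
\]
Replacing $x$ by $T_g^{-1}x$, we find $\operatorname{Re}\big(\ell_{T_gw}^k\big)\in\W_k(a)$ for every $g\in G$ and every $\delta>0$.

\medskip\noindent
\textbf{Step 2 (Averaging).}
Take $N$ distinct angles $\alpha_i\in[0,1]$ so small that $\|T_{R_{\alpha_i}}y-y\|\le N^{-1/2}$, and put $g_i=R_{\alpha_i}\tau_{-\rho e_1}$. Then
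\[
T_{g_i}w=T_{R_{\alpha_i}}y+\sum_{j=1}^{J-1}e^{-\ii M\theta_j}v_{ij},
\]
where $v_{ij}$ is a rotated copy of $y$ centered at $\rho R_{\alpha_i}(R_{\theta_j}e_1-e_1)$. Choose $\rho$ so large that, for each $j$, the functions $v_{1j},\dots,v_{Nj}$ have disjoint supports. For $\|x\|\le1$, Bessel's inequality gives
\[
\frac1N\sum_i|\ell_{T_{g_i}w}(x)-\ell_y(x)|\le(1+J\|y\|)N^{-1/2}.
\]
Both $|\ell_{T_{g_i}w}(x)|$ and $|\ell_y(x)|$ are at most $J\|y\|$. Hence
\[
\Big\|\frac1N\sum_i\operatorname{Re}\big(\ell_{T_{g_i}w}^k\big)-\ell_y^k\Big\|_1\le k(J\|y\|)^{k-1}(1+J\|y\|)N^{-1/2},
\]
which is less than $\eps$ for large $N$. The choices of $N$ and $\rho$ do not involve $\delta$. So $a\in O$ for every $\delta>0$, and $a\to a_0$ in $\Sch(\RR^n)$ as $\delta\to0$. This proves (i).

\medskip\noindent
\textbf{Step 3 (Closed-form filters).}
If the elements of $\X_m$ have compact support, they are supported in one ball. Take nonzero $x,x'$ whose supports are farther apart than its diameter. Then $\ell_x\ell_{x'}$ is an obstruction.

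In the second case, $\X_m$ lies in the span of finitely many functions $q_se^{Q_s}$. Put $k=n+2$, write $g^{-1}t=Ut+v$, and consider the finitely many functions
\[
\Phi_{s_1,\dots,s_k}(t;U,v)=\prod_{i=1}^k\big(q_{s_i}e^{Q_{s_i}}\big)(Ut_i+v),\qquad t=(t_1,\dots,t_k)\in\RR^{nk}.
\]
The operators $\mathcal D=\sum_{|\alpha|,|\beta|\le\nu}c_{\alpha\beta}\,t^\alpha\partial_t^\beta$ with real constants $c_{\alpha\beta}$ form a space whose dimension grows like $\nu^{2nk}$. Each $\mathcal D\Phi$ is a fixed exponential times a polynomial of degree $O(\nu)$ in $(t,U,v)$. There are $nk+n^2+n=2nk-n$ such variables, so the tuple of all $\mathcal D\Phi$ lies in a space of dimension $O(\nu^{2nk-n})$. For large $\nu$, some $\mathcal D\ne0$ therefore annihilates every $\Phi$. It then annihilates $(T_ga)^{\otimes k}$ for all $g\in G$ and $a\in\X_m$.

Take disjoint open balls $B_1,\dots,B_k\subset\RR^n$. The transpose $\mathcal D^\top$ is nonzero and has polynomial coefficients, so there are $\psi_i\in C_c^\infty(B_i)$ with $F=\mathcal D^\top(\psi_1\otimes\dots\otimes\psi_k)\ne0$. The function $F$ is a finite sum of tensor products. Hence $p(z)=\ip{F,z^{\otimes k}}$ is a polynomial in finitely many continuous linear functionals, and it vanishes on $T_G\X_m$ by integration by parts. It is nonzero because $p(z_1+\dots+z_k)=\ip{F,z_1\otimes\dots\otimes z_k}$ for $z_i\in L^2(B_i)$. Lemma~\ref{lem}(c) completes the proof of (ii).
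\end{proof}

\end{document}
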